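# A short convergence proof and a correction for the shifted hyperbolic augmented Lagrangian algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits the convergence theorem of Rocha, Costa, and Fernandes, which states that every accumulation point of their shifted hyperbolic augmented Lagrangian algorithm is an ε-global minimizer. A one-variable counterexample shows that the theorem is false as printed, and a corrected version is derived from a single inequality. For a feasible problem with continuous data on a box, every accumulation point of an infinite run is feasible, and at least one is an ε-global minimizer. All of them are ε-global minimizers if the iterates or the multipliers converge, if the penalty parameter is bounded, or if a global minimizer is a limit of strictly feasible points. When the multiplier safeguard is made to shrink as the penalty parameter grows, the original conclusion holds without any of these additional conditions.

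**Keywords:** global optimization; augmented Lagrangian; shifted hyperbolic penalty; safeguarded multipliers; counterexample

## 1. Introduction

This article gives a short convergence analysis of the shifted hyperbolic augmented Lagrangian (shifted-HAL) algorithm of Rocha, Costa, and Fernandes (2016). The problem under study is

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^p$ are continuous. Neither convexity nor differentiability is assumed. An *ε-global minimizer* is a feasible point whose objective value exceeds the optimal value by at most $\varepsilon$.

The hyperbolic penalty is due to Xavier (2001). It was used for global optimization in Costa, Rocha, and Fernandes (2014) and, in shifted form, in Rocha, Costa, and Fernandes (2016). Theorem 2.6 of the latter article states that all accumulation points of the shifted-HAL algorithm are feasible. Its main result, Theorem 2.7, states that all of them are ε-global minimizers. The arguments given there split the constraints into several index sets and estimate the penalty on each.

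Those arguments are modelled on the analysis of the quadratic augmented Lagrangian in Birgin, Floudas, and Martínez (2010). A concise recent treatment of the quadratic case is available in Birgin, De Marchi, and Mehlitz (2026, Section 3.1), and an abstract framework in Dolgopolik (2024). Two standard devices are borrowed here from this literature: comparing the iterate with a feasible point, and distinguishing bounded from unbounded penalty parameters. There is, however, an essential difference between the two penalties. With multipliers $\delta$ and penalty parameter $\tau$, the shifted quadratic penalty at a feasible point is at most $\|\delta\|^2/(2\tau)$, which vanishes as $\tau\to\infty$. The shifted hyperbolic penalty charges at least $2\delta_i$ for each active constraint, however large $\tau$ is.

In the present study it is shown that, for this reason, **Theorem 2.7 of Rocha, Costa, and Fernandes (2016) is false as printed**, so no proof of that exact statement can be given. The feasibility theorem is proved in full. The optimality theorem is proved in a corrected form for the original algorithm, and in full after one bound in the algorithm is changed. The simplification comes from one observation: the penalty at the current iterate is at least twice the sum of the *next* multipliers. The optimality error is therefore controlled by a telescoping difference, and the constraints never need to be classified. No external result is used in the proofs.

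Section 2 recalls the algorithm and contains the convergence proof. The modified safeguard is introduced in Section 3 and the counterexample in Section 4. Conclusions are drawn in Section 5.

## 2. The shifted hyperbolic penalty and its augmented Lagrangian

For $\delta_i\ge0$ and $\tau,\mu>0$, the shifted hyperbolic penalty is

$$P_s(y;\delta_i,\tau,\mu)=\delta_i+\tau y+\sqrt{(\delta_i+\tau y)^2+(\tau\mu)^2}.$$

Let $[t]_+=\max\{t,0\}$. The only property needed is the usual smoothing estimate

$$2[\delta_i+\tau y]_+\;\le\; P_s(y;\delta_i,\tau,\mu)\;\le\; 2[\delta_i+\tau y]_+ +\tau\mu, \tag{2}$$

which follows from $t+|t|=2[t]_+$ and $|t|\le\sqrt{t^2+\rho^2}\le|t|+\rho$ for $\rho\ge0$. The augmented Lagrangian at iteration $k$ is

$$\phi^k(x)=f(x)+\sum_{i=1}^pP_s\big(g_i(x);\delta_i^{(k)},\tau^{(k)},\mu^{(k)}\big).$$

### 2.1 The shifted-HAL algorithm

The outer iteration of Rocha, Costa, and Fernandes (2016) is restated below, with $\|\cdot\|$ the Euclidean norm. As in their analysis, the subproblem solver enters only through condition (3).

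**Algorithm 1** (shifted-HAL)

*Require:* $\tau^{(1)}\ge1$; $\mu^{(1)},\eta^{(1)}>0$; $\varepsilon^{(1)}>\varepsilon>0$; $\gamma_\tau>1$; $0<5\gamma_\mu\le1/\gamma_\tau$; $\gamma_\varepsilon,\gamma_\eta\in(0,1)$; $0\le\delta_{\max}<\infty$; $\delta^{(1)}\in[0,\delta_{\max}]^p$; the best known objective value $LB$.

For $k=1,2,\dots$:

1. Choose $x^{(k)}\in\Omega$ with
$$\phi^k(x^{(k)})\le\phi^k(x)+\varepsilon^{(k)}\quad\text{for all }x\in\Omega. \tag{3}$$
2. For $i=1,\dots,p$, set
$$\delta_i^{(k+1)}=\min\Big\{\delta_{\max},\big[\delta_i^{(k)}+\tau^{(k)}g_i(x^{(k)})\big]_+\Big\} \tag{4}$$
and $V_i^{(k)}=\max\{g_i(x^{(k)}),-\delta_i^{(k+1)}/\tau^{(k)}\}$.
3. If $\|V^{(k)}\|\le\eta^{(k)}$, call the iteration *successful* and set
$$\tau^{(k+1)}=\tau^{(k)},\quad\mu^{(k+1)}=\gamma_\mu\mu^{(k)},\quad\varepsilon^{(k+1)}=\max\{\varepsilon,\gamma_\varepsilon\varepsilon^{(k)}\},\quad\eta^{(k+1)}=\gamma_\eta\eta^{(k)}.$$
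Otherwise set
$$\tau^{(k+1)}=\gamma_\tau\tau^{(k)},\quad\mu^{(k+1)}=5\gamma_\mu\mu^{(k)},\quad\varepsilon^{(k+1)}=\varepsilon^{(k)},\quad\eta^{(k+1)}=\gamma_\eta\eta^{(1)}.$$
4. Stop if $V^{(k)}=0$ and $f(x^{(k)})\le LB+\varepsilon$.

By Step 3, the sequences $\{\varepsilon^{(k)}\}$ and $\{\tau^{(k)}\mu^{(k)}\}$ are nonincreasing. Hence so is the total error

$$e^{(k)}=\varepsilon^{(k)}+p\,\tau^{(k)}\mu^{(k)}.$$

### 2.2 Feasibility and ε-global optimality of accumulation points

Two assumptions are made, both contained in those of the original article.

**Assumption A 2.1** The functions $f$ and $g$ are continuous on $\Omega$, and problem (1) has a global minimizer $z$.

**Assumption A 2.2** The algorithm generates an infinite sequence $\{x^{(k)}\}$.

Inserting (2) into (3) gives the inequality on which the whole analysis rests. For all $x\in\Omega$,

$$f(x^{(k)})+2\sum_{i=1}^p\big[\delta_i^{(k)}+\tau^{(k)}g_i(x^{(k)})\big]_+\;\le\; f(x)+2\sum_{i=1}^p\big[\delta_i^{(k)}+\tau^{(k)}g_i(x)\big]_+ +e^{(k)}. \tag{5}$$

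Define

$$s^{(k)}=\sum_{i=1}^p\delta_i^{(k)}\in[0,p\,\delta_{\max}],\qquad d^{(k)}=s^{(k)}-s^{(k+1)}.$$

For $x=z$, the sum on the right of (5) is at most $s^{(k)}$, because $g(z)\le0$. By (4), the sum on the left is at least $s^{(k+1)}$. Therefore

$$f(x^{(k)})\le f(z)+e^{(k)}+2d^{(k)}. \tag{6}$$

Feasibility is treated first.

**THEOREM 2.3** *Under Assumptions A 2.1 and A 2.2, $V^{(k)}\to0$, $e^{(k)}\to\varepsilon$, and all accumulation points of $\{x^{(k)}\}$ are feasible.*

*Proof* For each $i$, the sum on the left of (5) is at least $\tau^{(k)}g_i(x^{(k)})$. Taking $x=z$ gives

$$2\tau^{(k)}g_i(x^{(k)})\le f(z)-\min_\Omega f+2p\,\delta_{\max}+e^{(1)}.$$

Thus $\tau^{(k)}V_i^{(k)}$ is bounded above, and it is bounded below by $-\delta_{\max}$. If $\tau^{(k)}\to\infty$, it follows that $V^{(k)}\to0$. Otherwise all iterations are eventually successful, and then $\|V^{(k)}\|\le\eta^{(k)}\to0$. Since $g(x^{(k)})\le V^{(k)}$, accumulation points are feasible.

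If only finitely many iterations were successful, then $\|V^{(k)}\|>\eta^{(k)}=\gamma_\eta\eta^{(1)}$ for all large $k$, contradicting $V^{(k)}\to0$. So infinitely many are successful, and Step 3 gives $\varepsilon^{(k)}\to\varepsilon$ and $\tau^{(k)}\mu^{(k)}\to0$. ∎

The corrected optimality theorem follows.

**THEOREM 2.4** *Let Assumptions A 2.1 and A 2.2 hold.*

*(i) If $x^{(k)}\to x^*$ along an infinite index set $\mathcal N$ with $\limsup_{k\in\mathcal N}d^{(k)}\le0$, then $x^*$ is an ε-global minimizer. Such a subsequence always exists.*

*(ii) Every accumulation point of $\{x^{(k)}\}$ is an ε-global minimizer if any one of the following conditions holds:*

- *(a) $\{x^{(k)}\}$ converges, or $\{\delta^{(k)}\}$ converges;*
- *(b) $\{\tau^{(k)}\}$ is bounded;*
- *(c) some global minimizer lies in the closure of $\{x\in\Omega: g_i(x)<0\text{ for all }i\}$.*

*Proof* (i) By Theorem 2.3, $x^*$ is feasible, and passing to the limit in (6) gives $f(x^*)\le f(z)+\varepsilon$. Moreover, $d^{(k)}\le1/k$ for infinitely many $k$, since otherwise $s^{(k)}\to-\infty$. By compactness, these iterates contain a convergent subsequence.

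(ii)(a) If $\{x^{(k)}\}$ converges, its only accumulation point is the one provided by (i). If $\{\delta^{(k)}\}$ converges, then $d^{(k)}\to0$ and (i) applies to every convergent subsequence.

(b) For all large $k$ the iteration is successful, so $\tau^{(k)}$ equals a constant $\bar\tau$, $g_i(x^{(k)})\le\eta^{(k)}$ and $\eta^{(k+1)}=\gamma_\eta\eta^{(k)}$. By (4), $s^{(k+1)}\le s^{(k)}+p\bar\tau\eta^{(k)}$. The nonnegative sequence $s^{(k)}+p\bar\tau\eta^{(k)}/(1-\gamma_\eta)$ is therefore eventually nonincreasing. Hence $\{s^{(k)}\}$ converges, $d^{(k)}\to0$, and (i) applies again.

(c) By (b), it may be assumed that $\tau^{(k)}\to\infty$. For a fixed strictly feasible $x$, the sum on the right of (5) is then zero for large $k$, so $\limsup_k f(x^{(k)})\le f(x)+\varepsilon$. Letting $x$ tend to a global minimizer and using Theorem 2.3 completes the proof. ∎

*Remark 1* The original proof takes a subsequential limit $\delta^*$ of $\delta^{(k)}$ and applies to it the complementarity information in $V^{(k)}$, which concerns $\delta^{(k+1)}$. If it is assumed that $\delta^{(k)}$ and $\delta^{(k+1)}$ have the same limit along the subsequence, then $d^{(k)}\to0$ there. The original conclusion then follows at once from Theorem 2.4(i), whether or not $\{\tau^{(k)}\}$ is bounded.

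*Remark 2* Since $d^{(k)}\le p\,\delta_{\max}$, inequality (6) shows, under Assumptions A 2.1 and A 2.2 alone, that every accumulation point satisfies

$$f(x^*)\le f(z)+\varepsilon+2p\,\delta_{\max}. \tag{7}$$

## 3. Recovering the full theorem with a shrinking safeguard

The conditions in Theorem 2.4(ii) can be dropped if the update (4) is replaced by

$$\delta_i^{(k+1)}=\min\left\{\frac{\tau^{(1)}}{\tau^{(k)}}\,\delta_{\max},\ \big[\delta_i^{(k)}+\tau^{(k)}g_i(x^{(k)})\big]_+\right\}. \tag{8}$$

The two updates coincide as long as the penalty parameter has not been increased. Linking the safeguard to the penalty parameter is the idea behind the elastic safeguards of De Marchi, Hoheisel, and Mehlitz (2025) and Birgin, De Marchi, and Mehlitz (2026). Their quadratic penalty allows the safeguard to grow, whereas here it is made to shrink.

**THEOREM 3.1** *Let Assumptions A 2.1 and A 2.2 hold for Algorithm 1 with (8) in place of (4). Then all accumulation points of $\{x^{(k)}\}$ are ε-global minimizers of problem (1).*

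*Proof* Section 2.2 uses (4) only through the bounds

$$0\le\delta_i^{(k+1)}\le\min\Big\{\delta_{\max},\big[\delta_i^{(k)}+\tau^{(k)}g_i(x^{(k)})\big]_+\Big\},$$

which (8) also satisfies. Theorem 2.4 thus remains valid. Either $\{\tau^{(k)}\}$ is bounded and condition (b) holds, or $\delta^{(k)}\to0$ and condition (a) holds. ∎

The cost of this change is that $\delta^{(k)}$ tends to zero when $\tau^{(k)}\to\infty$, whatever the Lagrange multipliers of the problem are.

## 4. A counterexample to the original statement

Besides Assumptions A 2.1 and A 2.2, the original Theorem 2.7 assumes that the Lagrange multipliers at the accumulation point lie in $[0,\delta_{\max}]$, and that $\{\tau^{(k)}\mu^{(k)}\}$ is bounded and decreasing. All of these hypotheses are met by the run constructed below. Consider

$$\min_{x\in[0,3]}\ x\quad\text{subject to}\quad g(x)=\tfrac12x(2-x)\le0. \tag{9}$$

The feasible set is $\{0\}\cup[2,3]$, and the global minimizer is $z=0$.

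**THEOREM 4.1** *Let $0<\varepsilon<1$ and let $N\ge5/\varepsilon$ be an integer. Take $LB=0$, $\tau^{(1)}=N$, $\mu^{(1)}=N^{-2}$, $\delta^{(1)}=0$, $\delta_{\max}\ge1$, and any admissible values of the other parameters. Then Algorithm 1, applied to problem (9), has an infinite run in which $(x^{(k)},\delta^{(k)})\to(2,1)$ along a subsequence. The accumulation point $x^*=2$ is not an ε-global minimizer.*

*Proof* In any run, $\tau^{(k)}\ge N$, $\tau^{(k)}\mu^{(k)}\le1/N$ and $\varepsilon^{(k)}\ge5/N$.

If $0\le\delta^{(k)}\le1$, then $\phi^k\ge2\delta^{(k)}$ throughout $[0,3]$. On $[0,2]$ this follows from (2) and $g\ge0$, while on $[2,3]$ one has $\phi^k(x)\ge x\ge2$. Condition (3) is therefore satisfied whenever

$$\phi^k(x^{(k)})\le2\delta^{(k)}+5/N. \tag{10}$$

The run is defined inductively, keeping $\delta^{(k)}\in\{0,1/N,2/N,\dots,1\}$.

*Case $\delta^{(k)}<1$.* Since $g(0)=0$ and $g(1)=1/2$, there is $x^{(k)}\in(0,1]$ with $\tau^{(k)}g(x^{(k)})=1/N$. As $g(x)\ge x/2$ on $[0,1]$, this point satisfies $x^{(k)}\le2/N$. By (2),

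$$\phi^k(x^{(k)})\le\frac2N+2\Big(\delta^{(k)}+\frac1N\Big)+\frac1N,$$

which is (10). Step 2 gives $\delta^{(k+1)}=\delta^{(k)}+1/N$ and $V^{(k)}=1/(N\tau^{(k)})>0$, so the algorithm does not stop.

*Case $\delta^{(k)}=1$.* Since $g(2)=0$ and $g(3)=-3/2$, there is $x^{(k)}\in(2,3]$ with $\tau^{(k)}g(x^{(k)})=-1$. As $-g(x)\ge x-2$ on $[2,3]$,

$$2<x^{(k)}\le2+1/\tau^{(k)}. \tag{11}$$

Thus $\phi^k(x^{(k)})=x^{(k)}+\tau^{(k)}\mu^{(k)}\le2+2/N$, and (10) holds. Step 2 gives $\delta^{(k+1)}=0$. The algorithm does not stop, because $f(x^{(k)})>2>LB+\varepsilon$.

The multiplier therefore cycles with period $N+1$, and both cases occur infinitely often. By Theorem 2.3, $V^{(k)}\to0$, so the first case forces $\tau^{(k)}\to\infty$. By (11), the iterates of the second case converge to $2$, with $\delta^{(k)}=1$. Finally, $f(2)=2>f(z)+\varepsilon$. ∎

The two remaining hypotheses are easily checked. Since $f'(2)=1$ and $g'(2)=-1$, the unique Lagrange multiplier at $x^*=2$ is $\delta^*=1\in[0,\delta_{\max}]$. It even equals the limit of $\delta^{(k)}$ along the subsequence. At the other accumulation point, $0$, the lower bound of the box is active and every value in $[0,\delta_{\max}]$ is a multiplier. The sequence $\{\tau^{(k)}\mu^{(k)}\}$ is nonincreasing, and it is strictly decreasing if $5\gamma_\mu\gamma_\tau<1$ is chosen.

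*Remark 3* The example locates the gap in the original argument. When $\tau^{(k)}\to\infty$, that argument needs the penalty of a constraint active at $x^*$ to be asymptotically at least $2\delta_i^*$. Here the constraint is active at $x^*=2$ and $2\delta^*=2$, yet the penalty along the subsequence equals $\tau^{(k)}\mu^{(k)}$, which tends to zero.

*Remark 4* Taking $\delta_{\max}=1$ and $\varepsilon$ small shows that the constant $2$ in (7) cannot be lowered. Since $g(3)<0$, the example also shows that the mere existence of a strictly feasible point cannot replace condition (c) of Theorem 2.4. The construction uses the freedom allowed by (3), and no claim is made that a particular subproblem solver would produce these iterates.

## 5. Conclusions

The convergence analysis of the shifted-HAL algorithm has been reduced to inequality (5) and its consequence (6). For infinite runs on feasible problems with continuous data on a box, all accumulation points are feasible and at least one is an ε-global minimizer. The published claim that all of them are ε-global minimizers fails, because the multipliers may cycle while the penalty parameter diverges. That claim holds under each condition of Theorem 2.4(ii), and it holds without those conditions when the safeguard (8) is used.

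## References

Birgin, E. G., A. De Marchi, and P. Mehlitz. 2026. "Elastically Safeguarded Augmented Lagrangian Methods." arXiv:2607.02697.

Birgin, E. G., C. A. Floudas, and J. M. Martínez. 2010. "Global Minimization Using an Augmented Lagrangian Method with Variable Lower-Level Constraints." *Mathematical Programming* 125: 139–162.

Costa, M. F. P., A. M. A. C. Rocha, and E. M. G. P. Fernandes. 2014. "An Artificial Fish Swarm Algorithm Based Hyperbolic Augmented Lagrangian Method." *Journal of Computational and Applied Mathematics* 259: 868–876.

De Marchi, A., T. Hoheisel, and P. Mehlitz. 2025. "Augmented Lagrangian Methods for Fully Convex Composite Optimization." arXiv:2511.07117.

Dolgopolik, M. V. 2024. "A Universal Convergence Theorem for Primal-Dual Penalty and Augmented Lagrangian Methods." arXiv:2412.14269.

Rocha, A. M. A. C., M. F. P. Costa, and E. M. G. P. Fernandes. 2016. "A Shifted Hyperbolic Augmented Lagrangian-Based Artificial Fish Two-Swarm Algorithm with Guaranteed Convergence for Constrained Global Optimization." *Engineering Optimization* 48: 2114–2140.

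Xavier, A. E. 2001. "Hyperbolic Penalty: A New Method for Nonlinear Programming with Inequalities." *International Transactions in Operational Research* 8: 659–671.
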